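# Exactly Calibrated, Near-Optimal Sequential Tests and Confidence Sequences for Bounded Dependent or Moment-Bounded I.I.D. Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-parametric sequential tests usually keep the probability of ever rejecting a true hypothesis below $\alpha$, or bring it close to $\alpha$ after a long burn-in. Bibaut, Kallus and Lindon take the second route, on the grounds that equality requires a parametric model. We show that equality is attainable without one, at near-optimal speed. We treat bounded observations with a constant conditional mean and otherwise arbitrary dependence, and iid observations with a known bound on a moment of order $p>2$.

In each model, a randomized algorithm turns the data into a path $B_s=\mu s+\text{noise}$. The noise has a single known law, within any prescribed total variation distance $\varepsilon>0$ of Wiener measure. This gives tests and confidence sequences whose error probability is exactly $\alpha$ throughout the model, with no burn-in. If the variance is positive and, under dependence, stable, their expected rejection times match the Brownian bounds at level $\alpha-\varepsilon$ as the effect size vanishes.

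Lower bounds mark the limits of the result. Exact calibration is impossible for unbounded observations that are independent but not identically distributed, and the optimal speed is lost at $p=2$.

## 1 Introduction

An experiment that is monitored continuously can end as soon as its outcome is clear. A procedure for doing this should reject false hypotheses quickly. It should also be *calibrated*: the probability of ever rejecting a true hypothesis should be the advertised $\alpha$. For a Brownian motion with unknown drift, sequential probability ratio tests (SPRTs) and their mixtures do both [Wald, 1945; Robbins and Siegmund, 1970].

For non-parametric data there are two established compromises, reviewed in Section 9. Concentration inequalities give an error probability of at most $\alpha$ [Howard et al., 2021]. Invariance principles give one that tends to $\alpha$. In the second tradition, Bibaut et al. [2022] prove that a normal-mixture SPRT with a burn-in, their uSPRT, is asymptotically calibrated and nearly optimal for martingale data. They regard exact calibration as out of reach without parametric assumptions.

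In this paper we ask how far their guarantees can be improved. The Brownian motion in a strong invariance principle is a proof device, which the analyst cannot observe. We construct an observable substitute whose law depends on the data-generating process only through the mean $\mu$. The error probability of any procedure applied to this path is then exactly known. When the variance $\sigma^2$ is positive and stable, one unit of path time costs $\sigma^2+o(1)$ observations on average, as it would for normal data.

The construction has three parts.

1. We run a Skorokhod embedding backward, producing the successive exits of a Brownian motion from the data. This is efficient, but exact only when $\mu$ is near a pilot estimate.
2. We correct for the possibility that the pilot is wrong, using a tiny reserve of probability in the tails of the noise.
3. For unbounded iid data, we split off the extreme tail and compute its contribution in the background. Until that computation ends, the path is known up to a certified error of order $o(\sqrt s)$. The cost just quoted is that of this provisional path, which suffices for fast rejection.

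**Structure of the paper.** Section 2 sets up the problem and Section 3 collects exact but inefficient samplers. Sections 4–6 give the three parts in order, and Section 7 combines them into the main theorems. Section 8 gives the lower bounds. Sections 9 and 10 discuss earlier work and limitations. All proofs are in Appendix A.

## 2 Setup

We observe $X_1,X_2,\dots$, adapted to a filtration $(\mathcal F_t)$, under one of two models.

**Model D (dependent).** $|X_t|\le1$ and $E[X_t\mid\mathcal F_{t-1}]=\mu$ for all $t$.

**Model M (moment).** The $X_t$ are iid with mean $\mu$ and $E|X_1|^p\le1$, where $p$ is known.

Any other known bound reduces to 1 by rescaling. Some such bound is needed even for validity [Bahadur and Savage, 1956].

Procedures may use auxiliary randomness that is independent of the data. A test of $\mu=\theta$ is a stopping time $\tau_\theta$ at which we reject. It is *exactly calibrated* if $P(\tau_\theta<\infty)=\alpha$ for every process in the model with mean $\theta$.

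Exactness will need nothing beyond the model. Statements about speed also use the following condition.

**Assumption 1.** In Model M, the variance $\sigma^2$ is positive. In Model D, there are $\sigma^2>0$ and a nonincreasing sequence $\omega(k)\to0$ such that, for all $n\ge0$ and $k\ge1$,
$$E\Big[\,\Big|\frac1k\sum_{t=n+1}^{n+k}(X_t-\mu)^2-\sigma^2\Big|\;\Big|\;\mathcal F_n\Big]\le\omega(k)\quad\text{a.s.}$$

The algorithms know neither $\sigma^2$ nor $\omega$. A constant conditional variance gives $\omega(k)=2k^{-1/2}$. By the *polynomial case* we mean Model M, or Model D with $\omega$ decaying polynomially.

**Example 1 (Adaptive trial).** Units have iid potential outcomes in $[0,1]$. Treatment $A_t\in\{0,1\}$ is assigned with a probability $g_t\in[g,1-g]$ chosen from the past, and $U_t$ is the observed outcome. Then $X_t=g\{A_t/g_t-(1-A_t)/(1-g_t)\}U_t$ follows Model D, and $\mu/g$ is the average treatment effect.

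**Conventions.** Each subroutine reads fresh observations. Its *cost* is the expected number it reads. Laws and costs are conditional on everything before the subroutine starts, so costs of nested calls are bounded by Wald's identity. A *sign of mean $u$* is a $\pm1$ variable with conditional mean $u$. Successive signs of the same fixed mean are iid.

We write $\|G\|$ for the largest sup norm of $G,G',G'',G'''$. We fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes off $(-1,1)$. Constants $C$ may change from line to line and are absolute in Sections 3–5.

## 3 The Baseline: Exact Samplers That Ignore the Variance

We begin with variants of standard Bernoulli factories.

**Lemma 1.** *Suppose the inputs lie in $[-1,1]$ and have an unknown constant conditional mean $u$. There is an absolute constant $C_0$ for which the following can be generated.*

*(a) A sign of mean $g+G(Lu)$, at cost at most $C_0\|G\|L^2$. Here $L\ge1$, $G\in C^3(\mathbb R)$ vanishes off $[-2,2]$, and $|g|+C_0\|G\|\le1$.*

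*(b) A coin of success probability $q(u)$, at cost at most $CA^C$. Here $q:[-1,1]\to[1/A,1-1/A]$ is $C^3$ and $\|q\|\le A$.*

*(c) A draw from the law proportional to $e^{uV}d\nu$, at cost at most $2E_\nu|V|e^{|V|}$. Here $\nu$ is a known law, $E_\nu V=0$, and this bound is finite.*

*(d) A draw from $N(us,s)$, at cost at most $C(1+s)$. For $s=1$, its absolute value is bounded by a variable $V^*$ that is drawn before any input is read and has $E(V^*)^2\le C$.*

Part (d) already gives exact calibration in Model D, but its cost does not decrease with the variance.

## 4 Going Efficient: A Skorokhod Embedding Run Backward

Let $c\in[-1,1]$ be a guess for $\mu$ and $v\in(0,1]$ a guess for $\sigma^2$. A Brownian motion with drift $\mu-c$ leaves $(-a,a)$ on a side whose mean is $\tanh z$, where $z=a(\mu-c)$. For small $z$ this takes about $a^2$ units of time. We produce such a sign from about $a^2\sigma^2$ observations.

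**Lemma 2.** *Let $b=av>4$. There are an absolute $\kappa>0$ and a procedure that, in Model D, outputs a sign at cost at most $Ca^2$. If $|z|\le\kappa$, the sign has mean exactly $\tanh z$. If Assumption 1 also holds, then for every integer $k\ge1$ the cost is at most*
$$a^2\big\{v+C|z|+Cv^{-1}\big(|v-\sigma^2|+\omega(k)+k/b\big)\big\}.$$

The procedure follows the centered partial sums until they almost reach $\pm b$. Along the way it tracks, for every candidate mean, the conditional mean that the output must have. It stops while the remaining distance is still large enough to absorb a correction by Lemma 1(a).

Filling in the path between exits gives a normal variable.

**Lemma 3.** *There is an absolute $\kappa'>0$ with the following property. For all large $s$ and all $v\in[s^{-1/8},1]$, a procedure in Model D outputs $Y$ at cost at most $Cs$, with $|Y|\le2+|Z|/\sqrt s$ for a standard normal $Z$. If $|\mu-c|\le\delta:=\kappa's^{-3/8}$, then $Y\sim N(\mu,1/s)$ exactly. If Assumption 1 also holds, the cost is at most*
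$$s\big\{v+Cv^{-1}\big(|v-\sigma^2|+\omega(\lceil s^{1/16}\rceil)+s^{-1/16}\big)\big\}.$$

## 5 Going Global: Correcting for a Wrong Guess

A pilot estimate misses the window $|\mu-c|\le\delta$ with a probability that is small, positive and unknown. When it misses, $Y$ has an unknown law. We therefore give $Y$ a net weight of exactly zero for means outside the window.

Put $n=\lceil s^{19/20}\rceil$ and $\epsilon=\exp(-s^{1/10})$. Let $\phi_m$ and $\psi_m$ be the densities of $N(m,1/s)$ and $N(m,1)$. The *check* converts $n$ observations into signs of mean $\mu/2$, and passes if twice their average is within $\delta/4$ of $c$. Its pass probability is a known polynomial $\Pi(\mu)$. Define
$$\chi(m)=\Pi(m)\,\zeta\big((m-c)/\delta\big).$$

**Algorithm 1 (Pivotal estimate at precision $s$).**

1. From $n$ observations compute the empirical mean $c$ and empirical variance $v$. Replace $v$ by $\max(v,s^{-1/8})$.
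2. Run Lemma 3 at $s'=s^2/(s-1)$, obtaining $Y$ and the window half-width $\delta$. Let $K$ be the density of $N(Y,s^{-2})$, and put
$$\pi=\frac{e^{-(|Y|+1)^2}}{2s},\qquad \rho=\frac{\epsilon\pi}{1-\epsilon+\epsilon\pi}.$$
3. With probability $\epsilon(1-\pi)$, return a draw from $(\psi_\mu-\pi K)/(1-\pi)$.
4. Otherwise flip a coin of success probability $\rho+(1-\rho)\chi(\mu)$. Return a draw from $K$ on success and from $\phi_\mu$ on failure.

Steps 3 and 4 involve the unknown $\mu$. The proof implements them with Lemma 1 at cost $O(n)$.

**Proposition 1.** *For all large $s$ and every process in Model D, the output $\hat\mu$ of Algorithm 1 satisfies*
$$\hat\mu-\mu\sim(1-\epsilon)N(0,1/s)+\epsilon N(0,1).$$
*Its cost is at most $Cs$. Under Assumption 1 the cost is at most*
$$s\big\{\sigma^2+C\sigma^{-2}\big(\omega(\lceil s^{1/16}\rceil)+s^{-1/20}\big)\big\}.$$

## 6 Going to Unbounded Observations

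In Model M, no estimator whose error has a fixed law has finite cost throughout the model (Theorem 3(c)). We confine this obstruction to a summand whose size can be bounded in advance.

**Proposition 2.** *Consider Model M with $p>2$. There are $\gamma,C>0$, depending only on $p$, with the following property. For all large $s$ there are known numbers $d\le Cs^{-1/2-\gamma}$, $\epsilon\le\exp(-s^{1/10})$ and $w\le s$, and two almost surely terminating estimators computed from separate observations, such that*
$$\hat\mu^{\rm slow}\sim N(\mu^{\rm slow},d^2),$$
$$\hat\mu^{\rm fast}-(\mu-\mu^{\rm slow})\sim(1-\epsilon)N(0,s^{-1}-d^2)+\epsilon N(0,s^{-1}-d^2+w).$$
*Here $\mu^{\rm slow}\in[-d,d]$ depends on the distribution, and $|\hat\mu^{\rm slow}|\le dV^*$ with $V^*$ as in Lemma 1(d). The fast estimator has finite cost. Under Assumption 1 its cost is at most $\sigma^2s+O(s^{1-\beta'})$ for some $\beta'>0$.*

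## 7 Putting It Together: Exact Guarantees

### 7.1 An exact invariance principle

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and either Model D or Model M with $p>2$. There are $\beta\in(0,\frac12)$, a law $\mathbb W_\varepsilon$ on continuous paths, and a randomized algorithm, all depending only on $\varepsilon$ and the model, with the following properties.*

*The algorithm first draws $\Theta\ge0$ with $E\Theta^2<\infty$. It then writes continuous paths $B$ and $\hat B$, completing each finite stretch after almost surely finitely many observations. For every process in the model:*

*(i) The process $(B_s-\mu s)_{s\ge0}$ has law $\mathbb W_\varepsilon$. This law is absolutely continuous with respect to Wiener measure and within $\varepsilon$ of it in total variation.*

*(ii) $|B_s-\hat B_s|\le\Lambda_s:=\Theta(1+s)^{1/2-\beta}$ for all $s$. In Model D, $\Theta=0$.*

*(iii) Let $N(s)$ be the number of observations needed to write $\hat B$ on $[0,s]$. Under Assumption 1 there is a nondecreasing $\varrho(x)=o(x)$, depending on the process, such that*
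$$EN(S)\le\sigma^2ES+\varrho(ES)$$
*for every integrable stopping time $S$ of $\sigma(\Theta,\hat B_{[0,s]})$. In the polynomial case, $\varrho(x)=O(x^{1-\beta'})$ for some $\beta'>0$.*

### 7.2 Type-I error and expected rejection time

Fix $0<\varepsilon<\alpha<1$, a prior precision $\lambda>0$, and a burn-in $s_0\ge0$, which may be zero. The uSPRT boundary with threshold $y$ can be written as
$$\Gamma(s)=\Big\{(s+\lambda)\Big(2y+\log\frac{s+\lambda}{s_0+\lambda}\Big)\Big\}^{1/2},\qquad s\ge s_0.$$
Choose $y$ so that a path of law $\mathbb W_\varepsilon$ leaves $(-\Gamma,\Gamma)$ with probability $\alpha$.

Reject $\theta$ as soon as the paths written so far show, at some $s\ge s_0$, that
$$|B_s-\theta s|\ge\Gamma(s)\qquad\text{or}\qquad|\hat B_s-\theta s|\ge\Gamma(s)+\Lambda_s. \tag{1}$$
Let $\tau_\theta$ be the number of observations read by then. The sets $\mathcal C_t=\{\theta:\tau_\theta>t\}$ are nested intervals. Like any running intersection, they can be empty.

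**Theorem 2.** *Consider Model D, or Model M with $p>2$. Write $\Delta=|\mu-\theta|$. In the limits below, the process is fixed and $\theta\to\mu$.*

*(a) A threshold $y>0$ as above exists, and $y\le\log\frac1{\alpha-\varepsilon}$ if $s_0=0$. For every process in the model,*
$$P(\mu\in\mathcal C_t\text{ for all }t)=1-\alpha.$$

*(b) Put*
$$x_\Delta=\Delta^{-2}\Big(2y+\log\frac{\Delta^{-2}}{s_0+\lambda}+\log\log\Delta^{-2}\Big).$$
*Under Assumption 1, $E\tau_\theta\le(1+o(1))\sigma^2x_\Delta$. In the polynomial case, $E\tau_\theta\le\sigma^2x_\Delta+o(\Delta^{-2})$.*

*(c) For each specified alternative $\mu'\ne\theta$ there is an exactly calibrated test $\tau_{\theta,\mu'}$ of $\mu=\theta$ such that, under Assumption 1,*
$$E\tau_{\theta,\mu}\le(1+o(1))\,\frac{2\sigma^2}{\Delta^2}\log\frac1{\alpha-\varepsilon}.$$

For $\sigma=1$ and $s_0=0$, the refined bound in (b) agrees to $o(\Delta^{-2})$ with the bound that Bibaut et al. [2022, Theorem 1] obtain for an actual Brownian motion at level $\alpha-\varepsilon$. Part (c) comes arbitrarily close to Wald's benchmark at a fixed $\alpha$.

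## 8 What Cannot Be Improved

**Theorem 3.**

*(a) (Identical distribution.) Let $\Psi:\mathbb R\to[0,\infty)$ be measurable, and let $P_0$ be a mean-zero law with three atoms and $E\Psi(X)<1$. Let $\mathcal Q$ consist of the mean-zero laws with the variance of $P_0$ and $E\Psi(X)\le1$. Suppose $P(\tau<\infty)=\alpha$ whenever the $X_t$ are independent with laws in $\mathcal Q$. Then $P(\tau<\infty)\le\alpha$ under every data-generating process.*

*(b) (The exponent $p>2$.) Let $p\ge2$, and let $P$ have bounded support, variance $\sigma^2>0$ and $E|X|^p<1$. If each $\tau_\theta$ has type-I error at most $\alpha$ in Model M, then*
$$\liminf_{\theta\to\mu}\Delta^2E_P\tau_\theta\ge(2\sigma^2+g)\log(1/\alpha),$$
*where $g=0$ for $p>2$ and $g=1-EX^2>0$ for $p=2$.*

*(c) (The provisional path.) Suppose an estimator's error $\hat\mu-\mu$ has the same law throughout Model M. Then its cost is infinite under every $P$ with $E|X|^p<1$.*

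*(d) (The tolerance $\varepsilon>0$.) Suppose an algorithm outputs $N(\mu s,s)$ throughout Model D. For iid $\pm1$ observations of mean $\mu$, its cost is at least $s\mu^2/(2\log2)$, although $\sigma^2=1-\mu^2$.*

Part (a) applies with $\Psi(x)=|x|^p$ or with a sub-Gaussian constraint. So Bibaut et al. are right that exactness is impossible in their full model, which allows dependence and unboundedness together. By Theorem 2, either can be accommodated separately.

By (d), insisting on exactly Brownian noise can cost an arbitrarily large factor. For a binary outcome with a 1% rate, the factor exceeds 17.

## 9 Related Literature

Asymptotic calibration after a delayed start goes back to Robbins and Siegmund [1970]. It was extended by Waudby-Smith et al. [2024] and Bibaut et al. [2022], using strong invariance principles such as that of Strassen [1967]. Fischer and Ramdas [2024] remove the conservativeness due to overshoot, using the null law of the test's increments.

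At a fixed sample size, recent work combines finite-sample validity with Gaussian efficiency, for bounded data [Martinez-Taboada and Ramdas, 2026] and under moment bounds [Ramdas and Martinez-Taboada, 2026]. See also Zhu and Duchi [2026]. These guarantees are inequalities.

The closest exact results concern bounded iid data. *Leave-One-Out Testing by Betting* [arXiv:2612.40567] gives fixed-sample intervals with exact coverage. Huber [2017] gives a sequential estimator whose relative error has a known law. He reduces the observations to coins, which forfeits the benefit of a small variance. We know of no earlier confidence sequence that is exactly calibrated and has variance-adaptive rejection times in either of our models.

Several tools come from exact simulation.

- Drawing from an approximation and repairing the remainder, as Algorithm 1 does, is the method of Keane and O'Brien [1994] and Nacu and Peres [2005]. Holtz et al. [2011] treat smooth functions. Li and Liu [2026] reproduce one statistical experiment exactly from sequential samples of another.
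- Lemma 1 uses the Poisson estimator and Poisson rejection step [Beskos et al., 2006]. Chen et al. [2026] use that rejection step for Gaussian tilts, and prove heavy-tail lower bounds in the spirit of Theorem 3(c).
- Building diffusions from successive Brownian exits appears in Chen and Huang [2013].
- Choosing a level at random follows Rhee and Glynn [2015], and certified envelopes for an unfinished path follow Beskos et al. [2012].

The lower bounds use classical arguments. Theorem 3(a) rests on bounded completeness, as in Hoeffding [1977]. Parts (b) and (d) apply Wald's information inequality, for which see also Agrawal et al. [2025].

## 10 Concluding Remarks

In two non-parametric models, the calibration error of the uSPRT can be reduced to zero with an arbitrarily small loss in asymptotic speed. Because the whole law of $B$ is known, one run of the algorithm also calibrates any other boundary or schedule of interim looks.

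The result concerns what is statistically possible. The procedures are randomized, their constants are large, and we count observations but not computation. We assume a constant conditional mean under the alternative, whereas Bibaut et al. allow a convergent one. Our Assumption 1 is also not comparable to their almost sure variance condition. A practical version, and the optimal order of $\varrho$, remain open.

## A Proofs

### A.1 Proof of Lemma 1

**(a)** For a frequency $f\ne0$, put $r=\sqrt{f^4+f^2}\le f^2+\frac12$. Draw $J\sim\text{Poisson}(r)$, read inputs $\xi_1,\dots,\xi_J$, and set
$$\Xi_f=e^{r-f^2}\prod_{j\le J}\frac{f^2+if\xi_j}{r}.$$
Then $|\Xi_f|\le e^{1/2}<2$, and the tower property gives $E\Xi_f=e^{ifu}$.

Write $G(x)=\int e^{ifx}\hat G(f)\,df$. By Cauchy–Schwarz and Plancherel,
$$2\int(1+f^2)|\hat G(f)|\,df\le C_0\|G\|$$
for an absolute $C_0$.

Put $P_G=2\int|\hat G|\le1-|g|$. With probability $P_G$, draw $f$ with density proportional to $|\hat G|$, and output a sign of mean $\frac12\operatorname{Re}(\Xi_{Lf}\hat G(f)/|\hat G(f)|)$. Otherwise output a sign of mean $g/(1-P_G)$. The overall mean is $g+G(Lu)$, and the cost is at most $2\int(L^2f^2+\frac12)|\hat G|\le C_0\|G\|L^2$.

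**(b)** The function $\ell=\log(q/(1-q))$ extends to a $C^3$ function supported in $[-2,2]$ with norm at most $CA^6$. For a suitable integer $n\le CA^6$, part (a) gives signs of mean $\tanh(\ell(u)/2n)$ at cost at most 1 each. Their random walk reaches $n$ before $-n$ with odds $e^{\ell(u)}$, after at most $n^2$ steps on average.

**(c)** Propose from the law proportional to $e^{|V|}d\nu$. Convert a $\text{Poisson}(2|V|)$ number of inputs into signs of mean $u$, and accept if all equal $\operatorname{sgn}V$. The acceptance probability is $e^{uV-|V|}$, so repeating until acceptance gives the stated law. The cost is $2E_\nu|V|e^{|V|}/E_\nu e^{uV}$, and the denominator is at least 1 by Jensen's inequality.

**(d)** For $s\le1$, use (c) with $\nu=N(0,s)$ and $V(x)=x$. For larger $s$, add such draws.

For $s=1$, draw the proposals and Poisson counts in advance, up to the first zero count. The output is one of these proposals. Let $V^*$ be their largest absolute value. Their number is geometric, so Wald's identity bounds $E(V^*)^2$. ∎

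### A.2 Proof of Lemma 2

The function
$$U(x,y)=\frac{\cosh2y-e^{-2xy}}{\sinh2y}$$
extends smoothly to $y=0$. It satisfies
$$U(0,y)=\tanh y,\quad U(\pm1,y)=\pm1,\quad U_{xx}=-2yU_x,$$
$$U(x,0)=x,\quad U_y(x,0)=1-x^2.$$

Put $D_i=X_i-c$ and $\xi_t=b^{-1}\sum_{i\le t}D_i$. Define observable functions of $y\in[-1,1]$ by
$$M_t(y)=\tanh y+\frac1b\sum_{i\le t}U_x(\xi_{i-1},y)\Big(D_i-\frac ya\Big),\qquad R_t(y)=M_t(y)-U(\xi_t,y).$$
Then $M_t(0)=\xi_t$. If $|z|\le1$, then $M_t(z)$ is a martingale.

**The stopping rule.** Let $N$ be the first $t$ with $1-|\xi_t|\le\|R_t\|+4/b$. Note that $N\ge1$, since $b>4$. Up to time $N$, each step changes $\xi$ by at most $2/b$, and $R$ by at most $C/b$ in norm. Hence $|\xi_t|\le1$ and $\|R_t\|\le C$ for $t\le N$. On $\{N<\infty\}$, the slack $\eta=1-|\xi_N|$ is at least $\|R_{N-1}\|+2/b$, so
$$\|R_N\|\le C\eta,\qquad\eta\le\|R_N\|+4/b. \tag{2}$$

**The length of the walk.** Differentiating $R_t$ at zero and using $1/(ab)=v/b^2$ gives
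$$\frac{tv}{b^2}=\xi_t^2-\frac2b\sum_{i\le t}\xi_{i-1}D_i-R_t'(0).$$
Put $x=vb^{-2}E[N\wedge n]$. Since $D_i/b$ has conditional mean $zv/b^2$, optional stopping gives
$$|z|x=|E\xi_{N\wedge n}|\le1,\qquad x\le1+2|z|x+E\|R_{N\wedge n}\|.$$
Thus $x\le C$ for every $z$. Letting $n\to\infty$,
$$EN\le Ca^2v,\qquad EN\le a^2v\,(1+C|z|+E\|R_N\|). \tag{3}$$

**The output.** Let $F=M_N-\xi_N$. Because $U(x,\cdot)-x$ vanishes at $x=\pm1$, its norm is at most $C(1-|x|)$. By (2), $\|F\|\le C\eta$. Also $F(0)=0$.

It follows that $G(x)=F(2\kappa x)\zeta(x)$ has norm at most $C\kappa\eta$. Choose the absolute constant $\kappa\le\frac12$ so that $C_0\|G\|\le\eta$.

Apply Lemma 1(a) to fresh inputs $D_i/2$, with $g=\xi_N$ and $L=a/\kappa$. This costs at most $C\eta a^2$. If $|z|\le\kappa$, the resulting sign has conditional mean $\xi_N+F(z)=M_N(z)$. By optional stopping its mean is $\tanh z$.

**The refined cost.** Assume $|z|\le\kappa$ and Assumption 1. By (2) and (3), it suffices to prove
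$$E\|R_N\|\le Cv^{-1}\big(|v-\sigma^2|+\omega(k)+k/b\big). \tag{4}$$
This is trivial if $k>b$, so let $k\le b$. Taylor's formula in $x$, with $U_{xx}=-2yU_x$, gives
$$R_i(y)-R_{i-1}(y)=b^{-2}\,yU_x(\xi_{i-1},y)(D_i^2-v)+O(b^{-3}),$$
where the remainder is bounded in $\|\cdot\|$.

Divide time into groups of $k$ steps. Within a group, $\xi$ changes by at most $2k/b$. A complete group therefore contributes at most
$$Cb^{-2}\Big(\Big|\sum_{i\in\text{group}}(D_i^2-v)\Big|+\frac{k^2}b\Big)$$
to $\|R_N\|$, and the final incomplete group contributes at most $Ck/b^2$.

Given the past at the start of a group, the absolute sum has mean at most $k(\omega(k)+|v-\sigma^2|+4|\mu-c|)$, and $|\mu-c|\le1/b$. Whether a group starts before $N$ is known at its start. The expected number that do is at most $EN/k+1\le Cb^2/(vk)$. This proves (4). ∎

### A.3 Proof of Lemma 3

Put $a=s^{1/4}$ and $r=\lceil s^{1/2}\rceil$, and take $\kappa'\le\kappa$.

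Consider a Brownian motion run until it has made $r$ successive moves of size 1. Record the $r$ exit signs $\varepsilon_i$ and the $r$ pieces of path, each multiplied by its exit sign. Let $T$ be their total duration. Without drift, the signs are fair and independent of the folded pieces, whose joint law we call $\nu$.

With drift $z$, the likelihood ratio is $\exp(z\sum\varepsilon_i-z^2T/2)$. The signs are then iid with mean $\tanh z$. The folded pieces remain independent of them and have law proportional to $e^{uV}d\nu$, where
$$V=(T-r)/\sqrt r,\qquad u=-z^2\sqrt r/2.$$
One driftless exit time has mean 1 and a finite moment generating function below $\pi^2/8>6/5$. Hence $E_\nu V=0$ and $E_\nu|V|e^{|V|}\le C$, uniformly in $r$.

Generate the $r$ signs by Lemma 2, noting that $b=av\ge s^{1/8}$.

For the pieces, take $G(x)=-\kappa_1x^2\zeta(x)$ with $\kappa_1>0$ small enough that $C_0\|G\|\le1$, and put $L^2=2\sqrt r\,a^2/\kappa_1$. Applied to $(X_i-c)/2$, Lemma 1(a) gives signs of a constant mean, at cost $Cs^{3/4}$ each. That mean equals $u$ when $|\mu-c|\le\delta$, provided $\kappa'$ is small enough. Feed these signs to Lemma 1(c).

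Unfold and concatenate the pieces, and scale space by $a$ and time by $a^2$. Call the resulting path $Q$. When $|\mu-c|\le\delta$, it is a Brownian motion of drift $\mu-c$ stopped at $a^2T$. Put $h=(s-a^2T)_+$, draw $Q'\sim N(\mu h,h)$ by Lemma 1(d), and return
$$Y=c+\big(Q_{s\wedge a^2T}+Q'-ch\big)/s.$$
Inside the window, the strong Markov property gives $Y\sim N(\mu,1/s)$. For every $\mu$, the bound on $|Y|$ follows from $|Q|\le ra\le s$ and $c+(\mu-c)h/s\in[-1,1]$.

Under any tilt with parameter in $[-1,1]$, we have $E|V|\le C$, so $Eh\le Ca^2\sqrt r$. Everything but the exit signs thus costs at most $Cs^{3/4}$. The cost bounds follow from Lemma 2 with $k=\lceil s^{1/16}\rceil$, since $ra^2\le s+\sqrt s$, and $|z|\le s^{-1/8}$ inside the window. ∎

### A.4 Proof of Proposition 1

**Exactness.** Since $(x-m)^2\le2(x-Y)^2+2(Y-m)^2$, we have $\pi K\le\psi_m/2$ for all $|m|\le1$. Given the outcome of steps 1 and 2, the output has density
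$$(1-\epsilon)\big\{\chi(\mu)K+(1-\chi(\mu))\phi_\mu\big\}+\epsilon\psi_\mu.$$
The number $\chi(\mu)$ is determined by step 1. If it is nonzero, then $|\mu-c|<\delta$, and Lemma 3 shows that $K$ averages to $\phi_\mu$, because $1/s'+s^{-2}=1/s$. In either case the output has density $(1-\epsilon)\phi_\mu+\epsilon\psi_\mu$.

**The check.** The polynomial $\Pi(m)$ is a positive combination of terms $(\frac12+\frac m4)^j(\frac12-\frac m4)^{n-j}$. Thus $|\Pi^{(i)}|\le n^i\Pi$ on $[-1,1]$. The all-plus outcome fails, so $1-\Pi\ge4^{-n}$.

Since $n\delta^2$ is of order $s^{1/5}$, the Azuma–Hoeffding inequality bounds each of the following by $2\exp(-s^{1/5}/C)$:

- $P(|c-\mu|>\delta/8)$;
- $1-\Pi(m)$, for $|m-c|\le\delta/8$;
- $\Pi(m)$, for $|m-c|\ge\delta/2$.

In particular,
$$E[1-\Pi(\mu)]\le E[1-\chi(\mu)]\le4\exp(-s^{1/5}/C). \tag{5}$$

**Step 3.** Propose $x\sim N(\mu,1)$ by Lemma 1(d), and accept with probability $\frac12(1-\pi K(x)/\psi_\mu(x))$. As a function of $\mu$, this probability lies in $[\frac14,\frac12]$ and has norm at most $C(1+|x|)^3$. By Lemma 1(b), repeating until acceptance costs at most $C$.

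**Step 4.** By (5), the draw from $\phi_\mu$ contributes at most $C$ to the cost. It remains to flip the coin $q=\rho+(1-\rho)\chi$. Note that $\epsilon\pi\le\rho\le\frac12$.

Suppose $|Y|\le3$. Run the check, and declare success if it passes. If it fails, declare success with probability
$$\frac{q-\Pi}{1-\Pi}=2\rho q_1,\qquad q_1(m)=\frac12-\frac{(1-\rho)\,\Pi(m)\,\{1-\zeta((m-c)/\delta)\}}{2\rho\,(1-\Pi(m))}.$$
Here $\rho\ge\exp(-s^{1/10})/(Cs)$. For large $s$, we therefore have $\Pi(m)\le\rho/4$ whenever $|m-c|\ge\delta/2$. Hence $q_1\in[\frac14,\frac12]$ and $\|q_1\|\le s^C$. Combine an auxiliary coin of probability $2\rho$ with Lemma 1(b) for $q_1$. By (5), this case contributes at most $n+C$.

Suppose $|Y|>3$. Apply Lemma 1(b) directly to $q$, using $q\ge\rho$, $1-q\ge4^{-n}/2$ and $\|q\|\le s^C$. The cost is at most $\exp(Cs^{19/20}+CY^2)$. By Lemma 3, this case contributes at most
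$$e^{Cs^{19/20}}E\big[e^{CZ^2/s};\,|Z|>\sqrt s\big]\le C.$$

**Steps 1 and 2.** These cost at most $n+Cs$. Under Assumption 1,
$$E|v-\sigma^2|\le\omega(n)+E(c-\mu)^2+s^{-1/8}\le\omega(\lceil s^{1/16}\rceil)+Cs^{-1/8}.$$
Use the refined bound of Lemma 3 on $\{|c-\mu|\le\delta,\ v\ge\sigma^2/2\}$, and the bound $Cs$ elsewhere. Since $P(v<\sigma^2/2)\le2E|v-\sigma^2|/\sigma^2$, the result follows. ∎

### A.5 Proof of Proposition 2

We use the following case of Huber [2016, Theorem 1]. If $L>1$ and iid coins have success probability $u\le1/(2L)$, then a coin of success probability $Lu$ can be generated from at most $19L$ of them on average.

Put $\gamma=\min\{1/256,\,(p-2)/(2p^2)\}$. Let $h=2^{j_0}$ and $H=2^{j_1}$ be the largest powers of two not exceeding $s^\gamma$ and $s^{1/p-\gamma}$. For large $s$, $1\le j_0<j_1$.

For $j\ge j_0$, consider the two bands $2^j<\pm X\le2^{j+1}$. For each, the variable $2^{-j-1}|X|\mathbf 1_{\rm band}\in[0,1]$ has mean at most $2^{-jp}$. Convert it to a coin and amplify by $L=2^{jp-1}$. At cost $C2^{jp}$, this gives a coin whose success probability, multiplied by $\pm d_j$, equals $E[X\mathbf 1_{\rm band}]$. Here $d_j=2^{2-j(p-1)}$.

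**Extreme bands.** Let $\mu^{\rm slow}=E[X;|X|>H]$ and
$$d=2\sum_{j\ge j_1}d_j\le CH^{1-p}\le Cs^{-1/2-\gamma}.$$
Select a band with $j\ge j_1$ with probability $d_j/d$, and return its coin with the band's sign. The result lies in $[-1,1]$, has mean $\mu^{\rm slow}/d$, and needs finitely many observations almost surely. Apply Lemma 1(d) at $s=1$ and multiply by $d$. This defines $\hat\mu^{\rm slow}$.

**Intermediate bands.** For $j_0\le j<j_1$, put $w_j=2^{-j(p-2)/2}/s$. By Lemma 1(d) and rescaling, each band's contribution to the mean can be estimated with error exactly $N(0,w_j)$, at cost
$$C2^{jp}(1+d_j^2/w_j)\le C\big(2^{jp}+s\,2^{-j(p-2)/2}\big).$$
The total is at most $C(H^p+sh^{-(p-2)/2})=O(s^{1-\beta'})$. The known number $\vartheta=s(d^2+2\sum_{j_0\le j<j_1}w_j)$ is $O(s^{-\beta'})$.

**The center.** Apply Proposition 1 to $X\mathbf 1\{|X|\le h\}/h$ at precision $h^2s/(1-\vartheta)$, and multiply the output by $h$. Adding the intermediate estimates defines $\hat\mu^{\rm fast}$. It has the stated law, because $(1-\vartheta)/s+2\sum w_j=s^{-1}-d^2$ and $w\le h^2$.

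The variance $\sigma_h^2$ of $X\mathbf 1\{|X|\le h\}$ is $\sigma^2+O(h^{2-p})$. When it is positive, Proposition 1 applies with $\omega(k)=2k^{-1/2}$ and bounds the cost of the center by
$$\frac{s}{1-\vartheta}\big(\sigma_h^2+C\sigma_h^{-2}h^4s^{-1/32}\big).$$
Since $h^4\le s^{1/64}$, the claim follows. ∎

### A.6 Proof of Theorem 1

In Model D, Proposition 1 supplies estimators of the form in Proposition 2, with $d=0$ and no slow part. Take $\iota=1$ in that model.

In Model M, take $\iota=\lceil2/\gamma\rceil$. Reserve the observations with square indices for the slow estimators, which are run one after another. The fast estimators use the others. The two streams are independent, and $n$ fast observations arrive by time $n+2\sqrt n$.

**Construction.** Divide path time into consecutive blocks of lengths $s_k=k^\iota$, for $k\ge k_0$. In block $k$, run the estimators at precision $s_k$, and denote their parameters by $d_k,\epsilon_k,w_k$.

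On that block, $\hat B$ moves with slope $\hat\mu_k^{\rm fast}$, plus an independent Brownian bridge of variance rate $1-s_kd_k^2$. The difference $B-\hat B$ moves with slope $\hat\mu_k^{\rm slow}$, plus an independent bridge of variance rate $s_kd_k^2$.

**(i)** The estimation errors have fixed conditional laws, so they are independent. Hence $B_s-\mu s$ is distributed as $W_s+\int_0^sJ_u\,du$, where $W$ is a standard Brownian motion and $J$ is independent of $W$. On block $k$, $J$ is a constant that is $N(0,w_k)$ with probability $\epsilon_k$ and zero otherwise, independently across blocks.

Choose $k_0$ large enough that the propositions apply and $\sum_k\epsilon_ks_k^{3/2}\le\varepsilon$. Then $P(J\not\equiv0)\le\varepsilon$ and $E\int_0^\infty|J|\le\varepsilon$. Almost surely $J$ is nonzero on only finitely many blocks, so the Cameron–Martin theorem gives absolute continuity.

**(ii)** Constants may now depend on $p$ and $\varepsilon$. On block $k$, the path $B-\hat B$ moves by at most $\Lambda^{(k)}$, defined as $s_kd_kV_k^*$ plus the largest absolute value of its bridge. This variable is drawn without data and is independent of the fast computation. Its $L^2$ norm is at most $Cs_kd_k\le Ck^{\iota/2-2}$. Therefore $\Theta_0=\sum_kk^{-\iota/2}\Lambda^{(k)}$ is square integrable.

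The block containing time $s$ has index $k(s)\le C(1+s)^{1/(\iota+1)}$, and
$$|B_s-\hat B_s|\le\Theta_0\,k(s)^{\iota/2}.$$
This proves (ii), with $\Theta=C\Theta_0$ and $\beta=1/(2\iota+2)$.

**(iii)** Whether $S$ exceeds the start of block $k$ is determined by $\Theta$ and the earlier blocks. Conditionally on these and the data already read, the fast computation in block $k$ costs at most $s_k(\sigma^2+e_k)$, for a deterministic nonnegative sequence $e_k\to0$. So the expected number of fast observations is at most
$$\sigma^2ES+E\Big[\sigma^2s_{k(S)}+\sum_{k\le k(S)}s_ke_k\Big].$$
The bracket is a locally bounded, sublinear function of $S$, and is $O(S^{1-\beta'})$ for large $S$ in the polynomial case. Its least nondecreasing concave majorant has the same properties. Apply Jensen's inequality to this majorant and, in Model M, to $n+2\sqrt n$. ∎

We record one more consequence. In law, $\hat B_s-\mu s$ is the sum of a continuous martingale independent of $(J,\Theta)$, the term $\int_0^sJ$, and a deterministic bias. The bias is at most $\sum_{k\le k(s)}s_kd_k\le C(1+s)^{1/2-\beta}$ in absolute value. Optional stopping, Cauchy–Schwarz and Jensen's inequality then give, for bounded stopping times $S$ as in (iii),
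$$\big|E[\hat B_S-\mu S]\big|+E\Lambda_S\le C(1+ES)^{1/2-\beta}. \tag{6}$$

### A.7 Proof of Theorem 2

**(a)** Under Wiener measure, the exponential of
$$\frac12\Big(\frac{W_s^2}{s+\lambda}-\log\frac{s+\lambda}{s_0+\lambda}\Big)$$
is a continuous martingale tending to zero. The supremum of the displayed process over $s\ge s_0$ is therefore its value at $s_0$ plus an independent standard exponential variable. This supremum is positive, finite and atomless, and remains so under $\mathbb W_\varepsilon$ by absolute continuity. Thus $y$ exists. For $s_0=0$, the total variation bound gives $e^{-y}\ge\alpha-\varepsilon$.

By Theorem 1(ii), the second condition in (1) implies the first. Every $B_s$ is eventually written. Hence $\mu$ is eventually rejected if and only if $|B_s-\mu s|\ge\Gamma(s)$ for some $s\ge s_0$. This event has probability $\alpha$.

**(b)** By symmetry, suppose $\theta<\mu$. Let $S$ be the first $s\ge s_0$ with $\hat B_s-\theta s\ge\Gamma(s)+\Lambda_s$, so that $\tau_\theta\le N(S)$. For $n\ge s_0$, continuity gives, at $s=S\wedge n$,
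$$\hat B_s-\theta s\le\Gamma(s)+\Lambda_s+|\hat B_{s_0}-\theta s_0|.$$
The boundary $\Gamma$ is concave, being the geometric mean of two positive concave functions. By (6) and Jensen's inequality, $x=E[S\wedge n]$ satisfies
$$\Delta x\le\Gamma(x)+C(1+x)^{1/2-\beta} \tag{7}$$
for $\Delta\le1$, where $C$ may depend on $s_0$.

Let $x^*$ be the largest root of $\Delta x=\Gamma(x)$. Squaring this equation and substituting it into its logarithmic term gives $x^*=x_\Delta+o(\Delta^{-2})$.

For large $x$, we have $\Gamma(x)\ge\sqrt x$, and $\Gamma(x)x^{-2/3}$ is decreasing. If $x\ge x^*$, then (7) gives $(x/x^*)^{1/3}\le1+C(x^*)^{-\beta}$. Letting $n\to\infty$, we obtain $ES\le x_\Delta+o(\Delta^{-2})$. Theorem 1(iii) now gives both claims.

**(c)** By symmetry, suppose $\mu'>\theta$, and put $\Delta'=\mu'-\theta$. Use (1) without absolute values, with $s_0=0$ and $\Gamma(s)=y/\Delta'+\Delta's/2$. Under Wiener measure this line is crossed with probability $e^{-y}$. As in (a), some $y\le\log\frac1{\alpha-\varepsilon}$ gives exact calibration.

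When $\mu'=\mu$, inequality (7) becomes
$$\Delta x/2\le y/\Delta+C(1+x)^{1/2-\beta}.$$
Thus $ES\le(2y+o(1))\Delta^{-2}$, and Theorem 1(iii) applies. ∎

### A.8 Proof of Theorem 3

**(a)** For $x\in\mathbb R$, let $\ell_x$ be the signed measure on the atoms of $P_0$ whose moments of orders 0, 1 and 2 are those of $\delta_x$. Its weights are quadratic polynomials in $x$. For small $\eta>0$, the law $P_0+\eta(\delta_x-\ell_x)$ belongs to $\mathcal Q$.

Suppose $f$ is bounded and has mean $\alpha$ under every law in $\mathcal Q$. Then $f(x)=\int f\,d\ell_x$ for every $x$. So $f$ is a bounded polynomial, and $f\equiv\alpha$.

Let $f_n(x_1,\dots,x_n)$ be the probability of ever rejecting when the first $n$ observations are fixed and the rest are iid with law $P_0$. Applying the preceding fact to one coordinate at a time gives $f_n\equiv\alpha$. The probability of rejecting by time $n$ is therefore at most $\alpha$ for every data sequence. Integrate over the data and let $n\to\infty$.

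For (b) and (d) we use Wald's inequality in the following form. If $N$ is a stopping time with $E_PN<\infty$, then the Kullback–Leibler divergence between the laws of the stopped experiment under iid $P$ and iid $Q$ is at most $E_PN\cdot\mathrm{KL}(P\|Q)$.

**(b)** Take $g'=0$ if $p>2$, and any $g'\in(0,g)$ if $p=2$. Put
$$V=2\sigma^2+g',\qquad\eta=g'\Delta^2/V^2,\qquad x_0=V/(\theta-\mu),$$
$$Q(dx)=(1-\eta)\{1+u(x-\mu)\}P(dx)+\eta\,\delta_{x_0}(dx).$$
Choose $u=2(\theta-\mu)/V+O(\Delta^2)$ so that $Q$ has mean $\theta$. Since $\eta x_0^2=g'$, the law $Q$ lies in Model M for small $\Delta$. Moreover,
$$\mathrm{KL}(P\|Q)\le-\log(1-\eta)-E_P\log\{1+u(X-\mu)\}=(1+o(1))\,\Delta^2/V.$$
If $E_P\tau_\theta<\infty$, rejection has probability 1 under $P$ and at most $\alpha$ under $Q$. Hence $E_P\tau_\theta\cdot\mathrm{KL}(P\|Q)\ge\log(1/\alpha)$. Let $\Delta\to0$ and then $g'\to g$.

**(c)** Let $N$ be the estimator's sample size. Let $\varphi$ be the characteristic function of its error, and choose $f\ne0$ with $\varphi(f)\ne0$. For fixed $x$ and small $\eta$, the law $Q=(1-\eta)P+\eta\delta_x$ lies in Model M.

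Couple the two experiments by replacing each observation by $x$ independently with probability $\eta$. The outputs differ with probability at most $\eta E_PN$. Therefore
$$|\varphi(f)|\,\big|e^{if\eta(x-\mu)}-1\big|=\big|E_Qe^{if\hat\mu}-E_Pe^{if\hat\mu}\big|\le2\eta E_PN.$$
Dividing by $\eta$ and letting $\eta\to0$ gives $E_PN\ge|f\varphi(f)|\,|x-\mu|/2$ for every $x$.

**(d)** Let $P$ be the given $\pm1$ law and $Q$ the fair one, so that $\mathrm{KL}(P\|Q)\le\log2$. The outputs $N(\mu s,s)$ and $N(0,s)$ have divergence $s\mu^2/2$. Wald's inequality gives the claim. ∎
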